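# An optimal descent method for nonconvex composite multicriteria optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multicriteria problems whose objectives and constraints are known convex Lipschitz functions of one smooth nonlinear map, with objectives bounded below. Cost is measured in passes, that is, evaluations of the map and of products with its Jacobian and the transposed Jacobian. If the Jacobian is bounded and Lipschitz continuous in the Frobenius norm, a deterministic feasible descent method finds an $\varepsilon$-critical point in $O(\varepsilon^{-7/3})$ passes, independently of all dimensions. In high dimension no method does better, even with randomization and even on weighted goal programs. For the Schatten $p$-norm, $2\le p\le\infty$, the optimal exponent is $3-2/(p+1)$. The lower bound $\varepsilon^{-7/3}$ also holds for maxima of smooth functions, and for Fritz John points of smooth constrained problems with complementarity error of order $\varepsilon^2$. For these last two classes we do not prove a matching upper bound.

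**Key words:** Multicriteria optimization, goal programming, feasible directions, Broyden's method, oracle complexity, random unitary matrices

## 1 Introduction

The methods of Fliege and Svaiter [9] decrease several objectives at once without assigning weights to them. Each step solves a direction search program built from the Jacobian. In the smooth unconstrained case, $O(\varepsilon^{-2})$ steps reach an $\varepsilon$-critical point [10], as for a single objective.

This count leaves out the cost of the directions, and Section 7 of [9] leaves open which formulation and which method should be used to compute them. The question matters when many criteria share one computation, as in multi-task learning [22]. Automatic differentiation provides a product with the Jacobian or its transpose at a small multiple of the cost of one evaluation [11], while the full Jacobian may be out of reach. We therefore ask how many such products the whole optimization requires.

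We treat objectives and constraints that are convex Lipschitz functions of a common smooth map. For one such objective, Drusvyatskiy and Paquette [8] obtained a dimension-free bound of order $\varepsilon^{-3}$, up to a logarithm. Lower bounds of this order are known for general nonconvex–concave minimax problems, for deterministic methods [18] and for zero-respecting methods [25].

The direction search is a bilinear game. Karmarkar, O'Carroll and Sidford showed that such games can be solved with $O(\varepsilon^{-2/3})$ products under a Frobenius norm bound [13], and, up to logarithms, on simplices [14]. For related lower bounds see [3, 15, 24]. Solving each direction search at this rate leads to the exponent $8/3$.

In this paper, we show that the exact exponent under Frobenius norm bounds is $7/3$. These bounds hold in particular for weighted goal programs with smooth Lipschitz criteria. Theorem 1 gives a deterministic method that keeps its iterates feasible and decreases every objective. Theorem 2 gives a matching lower bound, in high dimension, for all randomized methods. Neither bound contains a logarithm. Both extend to Schatten norms with $p\ge2$, and the case of the operator norm shows that randomization cannot improve the exponent $3$ of [8].

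The method uses the idea of [13] that a failed step teaches something about the matrix. Here the learned matrix is carried along the nonconvex descent path, in the spirit of quasi-Newton methods [5, 12]. Most of the work is in the lower bound. A randomized method can learn about all future direction searches from every product, so the costs of the separate searches cannot simply be added. We control this learning by an exact identity for random unitary matrices (Lemma 3). The searches are then linked by hidden directions and smooth switches, devices that go back to [2, 6].

## 2 Notation

The Euclidean norm is $\|\cdot\|$. For a matrix, $\|\cdot\|_p$ is the $\ell_p$-norm of its singular values, and throughout $2\le p\le\infty$. Thus $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm. In the proofs, $O(\cdot)$ hides only absolute constants.

Let $\Phi:\mathbb R^n\to\mathbb R^d$ be continuously differentiable, and let $h_1,\dots,h_{m+r}:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz. The problem is

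$$\begin{aligned}\min\quad&(F_1(x),\dots,F_m(x)),&&F_i=h_i\circ\Phi,\\ \text{subject to}\quad&g_j(x)\le0,\ j=1,\dots,r,&&g_j=h_{m+j}\circ\Phi,\end{aligned}\tag{1}$$

where $r=0$ is allowed. A feasible point $x^{(1)}$ is given. We assume that

$$\|J\Phi(x)\|_p\le G,\qquad \|J\Phi(x)-J\Phi(x')\|_p\le L\|x-x'\|\tag{2}$$

for all $x,x'$, and that

$$\min_i\,(F_i(x^{(1)})-F_i(x))\le\Delta\quad\text{for all feasible }x.\tag{3}$$

A method knows the functions $h_i$ and the constants $G,L,\Delta$. It learns about $\Phi$ through *passes*: it chooses any $(x,v,y)$ and receives $\Phi(x)$, $J\Phi(x)v$ and $J\Phi(x)^\top y$. Only passes are counted.

For feasible $x$, put

$$H_x(u):=\max\Big\{\max_{i\le m}\,(h_i(u)-F_i(x)),\ \max_{j\le r}h_{m+j}(u)\Big\},\qquad \mu_x(v):=H_x(\Phi(x)+J\Phi(x)v).$$

Then $H_x$ is convex and 1-Lipschitz, and $\mu_x(0)=0$. Let $v(x)$ and $\alpha(x)$ be the solution and the value of

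$$\min_{v\in\mathbb R^n}\ \mu_x(v)+\frac L2\|v\|^2.\tag{4}$$

If the $h_i$ are coordinate functions and $r=0$, this is the direction search program of [9], up to scaling. Constraints enter as in [19]. We call a feasible $x$ *$\varepsilon$-critical* if $\alpha(x)\ge-\varepsilon^2/(2L)$. By strong convexity, this implies

$$L\|v(x)\|\le\varepsilon.\tag{5}$$

For one objective and no constraints, (5) is the criterion of [8]. Our lower bounds hold even for this weaker requirement.

**Lemma 1.** *Let $x$ be feasible and let $R:=\varepsilon/(2L)$.*

1. *We have $|H_x(\Phi(x+v))-\mu_x(v)|\le\frac L2\|v\|^2$ for all $v$.*
2. *If $x$ is locally Pareto optimal, then $\alpha(x)=0$.*
3. *If $x$ is not $\varepsilon$-critical, then $\min_{\|v\|\le R}\mu_x(v)<-\varepsilon R$.*

*Proof:* Item 1 follows from (2) and Taylor's formula. Together with convexity it gives $H_x(\Phi(x+tv(x)))\le t\alpha(x)$ for $0<t\le1$, which proves item 2. In item 3, the vector $v=v(x)$ satisfies

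$$\mu_x(v)<-\frac{\varepsilon^2}{2L}-\frac L2\|v\|^2\le-\varepsilon\max\{R,\|v\|\}.$$

Multiply $v$ by $R/\max\{R,\|v\|\}$ and use convexity. □

Two unconstrained problems with one objective will serve as examples. We say that functions $f_1,\dots,f_d$ satisfy the *componentwise bounds* if each gradient $\nabla f_i$ is bounded by $G$ and is $L$-Lipschitz. The *weighted goal program* [20] is to minimize

$$F(x)=\sum_i w_i\max\{f_i(x),0\},\qquad w_i>0,\quad\sum_iw_i=1.\tag{6}$$

With $\Phi_i=\sqrt{w_i}f_i$ and $h(u)=\sum_i\sqrt{w_i}\max\{u_i,0\}$, it has the form (1). The componentwise bounds then imply (2) with $p=2$. Fitting a smooth nonlinear model under the hinge loss or the absolute loss leads to (6).

The *Chebyshev goal program* is to minimize

$$F(x)=\max_i f_i(x).\tag{7}$$

Here we take $\Phi=(f_1,\dots,f_d)$ and use the componentwise constant $L$ in (4). Lemma 1 remains valid, although (2) need not hold with the same constants.

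All bounds below are expressed through

$$K:=\frac{L\Delta}{\varepsilon^2},\qquad\kappa:=\frac G\varepsilon,\qquad\gamma:=\Big(\frac{\kappa^p}{\min\{K,\kappa\}}\Big)^{1/(p+1)},\tag{8}$$

with $\gamma:=\kappa$ for $p=\infty$. For fixed $G,L,\Delta$ and small $\varepsilon$, the product $K\gamma$ has order $\varepsilon^{-(3-2/(p+1))}$. If $p=2$ and $K\ge\kappa$, then

$$K\gamma=L\Delta\,G^{1/3}\varepsilon^{-7/3}.$$

## 3 Computing the search direction

Fix a feasible $x$ and put $A=J\Phi(x)$. We minimize $\mu_x$ on the ball of radius $R$ in primal-dual form. The domain of the conjugate $H_x^*$ lies in the unit ball. For $(u,y)\in\mathbb R^n\times\mathbb R^d$, define

$$\psi(u,y):=\begin{cases}(H_x^*(y)-y^\top\Phi(x))/R,&\|u\|\le1,\\+\infty,&\text{otherwise.}\end{cases}$$

For a $d\times n$ matrix $M$, let $S_M(u,y):=(M^\top y,-Mu)$. This operator is skew-symmetric.

The following procedure receives an integer $N\ge1$ and a stored matrix $M$, which serves as a model of $A$. We write $D=A-M$ for the current error.

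**Direction procedure.**

1. Set $\tau:=N\varepsilon/2$ and $z:=0$.
2. Compute the solution $\tilde z$ of
$$0\in\partial\psi(\tilde z)+S_M\tilde z+S_Dz+\tau(\tilde z-z),\tag{9}$$
and write $\tilde z-z=(u,y)$.
3. If $\|Du\|>\tau\|u\|$, set $M:=M+Duu^\top/\|u\|^2$ and go to Step 2. Otherwise, if $\|D^\top y\|>\tau\|y\|$, set $M:=M+yy^\top D/\|y\|^2$ and go to Step 2.
4. Accept $\tilde z$ and set $z:=\tilde z-S_D(\tilde z-z)/\tau$. If fewer than $N$ points have been accepted, go to Step 2.
5. Let $(\bar u,\bar y)$ be the mean of the accepted points. Return $v:=R\bar u$ and $M$.

The inclusion (9) has a unique solution because $\partial\psi+S_M$ is maximal monotone. Once $\Phi(x)$ is known, each round of Steps 2–4 takes two passes, one for $S_Dz$ and one for $S_D(\tilde z-z)$. Step 3 consists of Broyden's update [4] and its adjoint version [21]. Step 4 is Tseng's correction [23], which we analyze as in [17].

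**Lemma 2.** *For $p<\infty$, every update of $M$ decreases $\|D\|_p^p$ by at least $\tau^p$. The returned direction satisfies $\|v\|\le R$ and*

$$\mu_x(v)\le\min_{\|v'\|\le R}\mu_x(v')+\varepsilon R/2.$$

*Proof:* Consider the first kind of update, with $e=u/\|u\|$. The new error is $D'=D(I-ee^\top)$, so $DD^\top=D'D'^\top+(De)(De)^\top$. For positive semidefinite $X,Y$ and $t\ge1$ we have $\operatorname{tr}(X+Y)^t\ge\operatorname{tr}X^t+\operatorname{tr}Y^t$ [16]. Taking $t=p/2$ proves the first claim. The second kind of update is the transpose of the first. The case $p=2$ shows that the procedure always terminates.

Now let $\tilde z$ be accepted, and let $z^+$ be the new value of $z$. Then $\|z^+-\tilde z\|\le\|z-\tilde z\|$. By (9), $\tau(z-z^+)\in\partial\psi(\tilde z)+S_A\tilde z$. Hence, for every $z'\in\operatorname{dom}\psi$,

$$\psi(\tilde z)-\psi(z')+\langle S_Az',\tilde z\rangle\le\tau\langle z-z^+,\tilde z-z'\rangle\le\frac\tau2\big(\|z-z'\|^2-\|z^+-z'\|^2\big).$$

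Average over the accepted points and use $\|z'\|^2\le2$. With $z'=(u',y')$, this gives

$$\big[y'^\top(\Phi(x)+RA\bar u)-H_x^*(y')\big]-\big[\bar y^\top(\Phi(x)+RAu')-H_x^*(\bar y)\big]\le\frac{R\tau}N=\frac{\varepsilon R}2.$$

The supremum of the first bracket over $y'$ is $\mu_x(v)$. The second bracket is at most $\mu_x(Ru')$. □

## 4 The complete algorithm

One step changes the Jacobian by at most $LR=\varepsilon/2$. We therefore keep the model for about $\kappa$ steps.

**Algorithm 1.**

1. Set $N:=\lceil4\gamma\rceil$ and $k:=1$.
2. If $\lceil\kappa\rceil$ divides $k-1$, set $M:=0$.
3. Run the direction procedure at $x^{(k)}$, obtaining $v^{(k)}$ and a new $M$.
4. If $\mu_{x^{(k)}}(v^{(k)})\ge-\varepsilon R/2$, return $x^{(k)}$.
5. Set $x^{(k+1)}:=x^{(k)}+v^{(k)}$ and $k:=k+1$, and go to Step 2.

## 5 Complexity of the method

**Theorem 1.** *Suppose that problem (1) satisfies (2) and (3), and that $K,\kappa\ge1$. Then all iterates of Algorithm 1 are feasible, and every step decreases every objective. The algorithm returns an $\varepsilon$-critical point after at most $126K\gamma$ passes.*

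*Proof:* If the algorithm stops at $x$, Lemma 2 gives $\min_{\|v\|\le R}\mu_x(v)\ge-\varepsilon R$. By Lemma 1, $x$ is $\varepsilon$-critical. If the algorithm moves from $x$ to $x+v$, then

$$H_x(\Phi(x+v))\le-\frac{\varepsilon R}2+\frac{LR^2}2=-\frac{\varepsilon^2}{8L}.$$

So the new point is feasible, and all objectives decrease by at least $\varepsilon^2/(8L)$. By (3), there are at most $8K+1\le9K$ calls of the direction procedure.

It remains to count the updates of $M$. Note that $\tau\ge2\gamma\varepsilon$. If $p=\infty$, then $\tau\ge2G$ and no update occurs.

Let $p<\infty$, and consider the period between two resets of $M$. At its start, $\|D\|_p\le G$. Updates do not increase $\|D\|_p$. The at most $\kappa$ moves within the period increase it by at most $G/2$ in total, so $\|D\|_p\le3G/2$ throughout. The initial value of $\|D\|_p^p$ and all its increases therefore add up to at most

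$$G^p+p(3G/2)^{p-1}G/2\le(2G)^p.$$

By Lemma 2, the period contains at most $(2G/\tau)^p\le(\kappa/\gamma)^p=\gamma\min\{K,\kappa\}$ updates. There are at most $1+8K/\kappa\le9K/\min\{K,\kappa\}$ periods, and hence at most $9K\gamma$ updates. They cost $18K\gamma$ passes.

Apart from updates, an iteration takes $2N+2\le12\gamma$ passes, since $\gamma\ge1$. The total is at most $126K\gamma$. □

## 6 A hard direction search problem

For the lower bound we need a projection problem that stays hard after many preliminary products. In this section all vector spaces are complex.

Let $U$ be a Haar distributed unitary matrix of order $\nu$. A *procedure* adaptively requests a bounded number of products $Uv$ or $U^*v$. It may use randomness independent of $U$. Its *known space* $V$ is spanned by the inputs of its products with $U$ and the outputs of its products with $U^*$. Thus it has observed exactly the restriction of $U$ to $V$. We write $P_V$ for the orthogonal projection onto $V$.

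**Lemma 3.** *Let $Y$ be a fixed matrix with $\|Y\|_\infty<1$, and put*

$$Q(X):=(I-YX)^{-1}+(I-X^*Y^*)^{-1}-I.$$

*Then every procedure satisfies $\mathbb E\operatorname{tr}(P_VQ(U))=\mathbb E\dim V$.*

*Proof:* Conditional on the observations, the restriction of $U$ to $V^\perp$ is a Haar distributed isometry onto $(UV)^\perp$. This follows from unitary invariance, by induction on the number of products. In particular, the conditional law of $U$ is invariant under

$$U\mapsto UP_V+e^{i\theta}UP_{V^\perp}.$$

Averaging over $\theta$ shows that the conditional mean of $(YU)^l$ is $(YUP_V)^l$. Hence the conditional mean of $Q(U)$ is $Q(UP_V)$.

For $l\ge1$ we have $(YUP_V)^lP_{V^\perp}=0$. Therefore

$$\mathbb E\operatorname{tr}(P_{V^\perp}Q(U))=\mathbb E\dim V^\perp.$$

The procedure that makes no products gives $\mathbb E\operatorname{tr}Q(U)=\nu$. Subtract the two identities. □

Fix integers $b\ge2$ and $k\ge1$, and put $\nu:=400kb$ and $\rho:=1-1/b$. Let $E$ consist of the first $k$ columns of the identity of order $\nu$. Put $X:=\rho(I-EE^*)U$, and define

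$$A:\mathbb C^\nu\times\mathbb C^k\to\mathbb C^\nu,\qquad A(\zeta,a):=b(I-X)\zeta-\sqrt b\,Ea.\tag{10}$$

Since $\|X\|_\infty\le\rho$, all $\nu$ singular values of $A$ lie in $[1,3b]$. A product with $A$ or $A^*$ takes one product with $U$ or $U^*$. Let $P$ be the orthogonal projection onto $\ker A$.

**Lemma 4.** *Suppose that a procedure first makes at most $kb/5000$ products. It then receives an independent, uniformly distributed unit vector $a\in\mathbb C^k$, and makes at most $b/5000$ further products. Let $V'$ be its final known space. With probability at least $0.92$,*

$$\operatorname{dist}\big(P(0,a),\,V'\times\mathbb C^k\big)>1/5.$$

*Proof:* The kernel of $A$ consists of the vectors $(Ba',a')$, where $B:=b^{-1/2}(I-X)^{-1}E$. The first component of $P(0,a)$ is therefore $\hat Ba$, with $\hat B:=B(I+B^*B)^{-1}$.

*The known part of $\hat Ba$ is small.* Take $Y=\rho(I-EE^*)$ in Lemma 3. Since $EE^*\preceq I-XX^*$,

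$$\hat B\hat B^*\preceq BB^*\preceq\frac1b(I-X)^{-1}(I-XX^*)(I-X^*)^{-1}=\frac1bQ(U).$$

Let $V\subseteq V'$ be the known space before $a$ is received. The vector $a$ is independent of $(U,V)$. Applying Lemma 3 to both $V$ and $V'$, we obtain

$$\begin{aligned}\mathbb E\|P_{V'}\hat Ba\|^2&\le\frac{\mathbb E\operatorname{tr}(P_VQ(U))}{kb}+\frac{\mathbb E\operatorname{tr}((P_{V'}-P_V)Q(U))}{b}\\&=\frac{\mathbb E\dim V}{kb}+\frac{\mathbb E(\dim V'-\dim V)}b\le\frac2{5000}.\end{aligned}$$

So $\|P_{V'}\hat Ba\|\le0.1$ with probability at least $0.96$.

*The vector $\hat Ba$ is large.* Put $Z:=E^*(I-\rho U)^{-1}E$. For any $a$, the vector $\zeta=Ba$ satisfies

$$E^*\zeta=b^{-1/2}a,\qquad(I-\rho U)\zeta=b^{-1/2}Ea'$$

for some $a'$. Thus $a=Za'$, and $Z$ is invertible. Taking squared norms in $\rho U\zeta=\zeta-b^{-1/2}Ea'$ gives

$$(1+\rho)\|Ba\|^2=\|a\|^2-\|a-Z^{-1}a\|^2.\tag{11}$$

It follows that $\|B\|_\infty\le1$ and $\|Z^{-1}\|_\infty\le2$.

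For $l\ge1$, every entry of $U^l$ has second moment at most $2/\nu$. Off the diagonal, symmetry gives the bound $1/(\nu-1)$. On the diagonal, conjugation invariance gives the value $(\mathbb E|\operatorname{tr}U^l|^2+\nu)/(\nu(\nu+1))$, and $\mathbb E|\operatorname{tr}U^l|^2=\min\{l,\nu\}$ by [7]. Entries of different powers are uncorrelated, because $e^{i\theta}U$ has the same law as $U$. Hence

$$\mathbb E\|(Z-I)a\|^2\le\frac{2k}\nu\sum_{l\ge1}\rho^{2l}\le\frac{kb}\nu=\frac1{400}.$$

With probability at least $0.96$ we therefore have $\|(Z-I)a\|\le1/4$, and so $\|a-Z^{-1}a\|\le1/2$. Then (11) gives $\|Ba\|^2\ge3/8$, and $\|\hat Ba\|\ge\|Ba\|/2>0.3$.

When both events occur, the distance exceeds $0.3-0.1$. □

## 7 Optimality of the method

**Theorem 2.** *There are absolute constants $c_0,K_0>0$ with the following property. Let $K_0\le K\le\kappa^2$. Consider one of the following classes of unconstrained problems with one objective, each subject to (3):*

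1. *problems (1) satisfying (2), for a given $p\in[2,\infty]$;*
2. *weighted goal programs (6) with equal weights and componentwise bounds;*
3. *Chebyshev goal programs (7) with componentwise bounds.*

*In the last two cases take $p=2$ in (8). Suppose that a randomized method returns a point satisfying (5) with probability at least $1/2$ on every problem of the class, in every dimension. Then it makes at least $c_0K\gamma$ passes in the worst case.*

The condition $K\le\kappa^2$ means $L\Delta\le G^2$. Increasing $\Delta$ only enlarges a class. So for any fixed positive $G,L,\Delta$, Theorems 1 and 2 determine the order in $\varepsilon$ for the first two classes.

### 7.1 The construction

Fix integers $q,W\ge1$ and $s\ge10$, and a real number $\ell\ge q$. The hard problem has $T:=Ws$ *stages*, grouped into $W$ consecutive *blocks* of $s$ stages. The first stage of a block is its *head*. Each block uses one matrix of the form (10). Each stage poses a new projection problem for that matrix, which will usually cost more than $q$ passes. The matrix is exchanged slowly, over a distance $\ell$.

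Put $b:=30000q$. A rescaled Chebyshev polynomial $\mathcal P$ of degree $O(b)$ satisfies $\mathcal P(0)=1$ and $|\mathcal P|\le1/50$ on $[1,9b^2]$. Applying $\mathcal P(A^*A)$ to a vector takes at most $c_1q$ products, where $c_1$ is an absolute integer. Put $k:=(c_1+4)s$.

From now on we regard complex spaces as real ones. The range of (10) has real dimension $d_0=2\nu=O(sq)$.

Draw independent copies of (10), one for each block. Let $A_j$ be the matrix of the block containing stage $j$, and let $P_j$ be the projection onto its kernel. For each stage, draw an independent uniform unit vector $a_j\in\{0\}\times\mathbb C^k$. Define the *key* $\xi_j:=\mathcal P(A_j^\top A_j)a_j$. Then

$$\|\xi_j-P_ja_j\|\le1/50.\tag{12}$$

The variable is $x=(y,z)$, with $y\in\mathbb C^\nu\times\mathbb C^k$ and $z\in\mathbb R^{n'}$. The starting point is $0$. Independently of the other data, draw uniformly random orthonormal vectors $u_2,\dots,u_T\in\mathbb R^{n'}$. Put $t_j:=u_j^\top z$ and $t_{T+1}:=0$.

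Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $\sigma\ge0$ and $\sigma''$ is bounded, $(\sigma')^2=O(\sigma)$. For $j\ge2$, let $\ell_j:=\ell$ if $j$ is a head and $\ell_j:=1$ otherwise. Put

$$\sigma_j:=\sigma((t_j-2)/\ell_j).$$

We define a partition of unity by tossing independent coins with success probabilities $\sigma_2,\dots,\sigma_T$. Select the last block whose head succeeds, or the first block if there is none. In that block, select the last successful stage other than the head, or the head if there is none. Let $\Theta_j(z)$ be the probability that stage $j$ is selected.

**Lemma 5.** *For numbers $\omega_j\in[-1,1]$, the function $\Gamma=\sum_j\omega_j\Theta_j$ has gradient and Hessian of norm $O(1)$. If $\omega_j$ depends only on the block of $j$, these norms are $O(1/\ell)$ and $O(1/\ell^2)$.*

*Proof:* The function $\Gamma$ is the mean of a payoff that depends on the coins, and it is multilinear in the $\sigma_j$. Let $I_j$ indicate success of coin $j$. Let $D_j$ and $D_{ij}$ be the first and second differences of the payoff with respect to the indicated coins. By Jensen's inequality,

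$$\sigma_j\Big(\frac{\partial\Gamma}{\partial\sigma_j}\Big)^2\le\mathbb E[I_jD_j^2],\qquad\sigma_i\sigma_j\Big(\frac{\partial^2\Gamma}{\partial\sigma_i\partial\sigma_j}\Big)^2\le\mathbb E[I_iI_jD_{ij}^2]\quad(i\ne j).$$

Call a successful coin *decisive* if it belongs to the selected stage or to its head. There are at most two such coins. Turning any other successes into failures does not change the selection. So $I_jD_j\neq0$ for at most two indices $j$.

If $I_iI_jD_{ij}\ne0$, then one of the two coins is decisive, and the other is decisive either before or after the first is turned into a failure. This leaves at most 16 ordered pairs. Consequently, the sums of the right-hand sides above, over $j$ and over $i\ne j$, are $O(1)$.

By the chain rule and $(\sigma')^2=O(\sigma)$, this bounds the gradient in the coordinates $t_j$, and also the Frobenius norm of the off-diagonal part of the Hessian. The diagonal entries are $O(1)$. In the second case only head coins matter, and each differentiation contributes a factor $1/\ell$. □

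We need the following auxiliary functions.

- The function $\chi$ is smooth and radial, with values in $[0,1]$. It equals $1$ for $\|y\|\le1/20$ and $0$ for $\|y\|\ge1/10$. Choose an absolute constant $\eta\in(0,10^{-5}]$ with $\eta\|\nabla\chi\|\le10^{-5}$, and put $\delta:=\eta/10$.
- The map $\pi(y):=\frac y{\|y\|}\int_0^{\|y\|}(1-\sigma(t/\ell-3))\,dt$ is the identity for $\|y\|\le3\ell$. It is bounded by $4\ell$, and its first two derivatives are $O(1)$ and $O(1/\ell)$. Moreover, $J\pi(y)y\in[0,1]\,\pi(y)$.
- The function $\psi_j$ is given by $\psi_j(0)=0$ and $\psi_j'(t)=\sigma(|t|-1)-\sigma(t-2-\ell_j)$. It is nondecreasing, vanishes on $[-1,1]$ and is at most $\ell_j+2$. Its slope is $1$ on $(-\infty,-2]$ and on $[2,2+\ell_j]$.

Absolute constants $\beta_1,\beta_2\ge1$ will be chosen below, in this order. Put

$$\varrho:=\beta_2(\sqrt T+\ell)(\ell+2)/\delta,\qquad\vartheta(z):=1-\sigma(\|z\|/\varrho-2),$$

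$$\omega_j(x):=\sqrt{1+\|y-a_j\|^2}-\sqrt{1+\|y\|^2}-\eta\,\chi(y-\xi_j)\sin(t_{j+1}/2).$$

Finally, define

$$\begin{aligned}\varphi(x)&:=\sqrt{1+\|y\|^2}+\vartheta(z)\Big(\sum_{j=1}^T\Theta_j(z)\omega_j(x)-\beta_1\sum_{j=2}^T\psi_j(t_j)\Big)\\&\qquad+\beta_2(\sqrt T+\ell)\int_0^{\|z\|}\sigma(t/\varrho-1)\,dt,\\ C(x)&:=\vartheta(z)\sum_{j=1}^T\Theta_j(z)A_j\pi(y).\end{aligned}\tag{13}$$

The objective will be $\varphi$ plus a norm of $C$. At stage $j$ it pulls $y$ toward $P_ja_j$. Near that point, the term containing $\chi$ exposes the next direction $u_{j+1}$.

**Lemma 6.** *We have $C(0)=0$ and $\varphi(0)-\inf\varphi=O(T+(W-1)\ell)$. Moreover,*

$$\|\nabla\varphi\|=O(\sqrt T+\ell),\qquad\|\nabla^2\varphi\|_\infty=O(1),\qquad\|JC\|_\infty=O(q),$$

*and $JC$ is $O(q/\ell)$-Lipschitz in the operator norm.*

*Proof:* The bound on $\varphi(0)-\inf\varphi$ follows from $|\omega_j|\le2$ and $\psi_j\le\ell_j+2$.

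The functions $\omega_j$ and their first two derivatives are $O(1)$. Apply the product rule along a unit direction, and use Lemma 5 for the values and the directional derivatives of the $\omega_j$. This shows that $\sum_j\Theta_j\omega_j$ and its first two derivatives are $O(1)$.

The function $\sum_j\psi_j(t_j)$ has gradient $O(\sqrt T)$ and Hessian $O(1)$. It is $O(\sqrt T\varrho)$ on the support of $\vartheta$. The derivatives of $\vartheta$ are $O(1/\varrho)$ and $O(1/\varrho^2)$. The last term of $\varphi$ has gradient $O(\sqrt T+\ell)$ and Hessian $O((\sqrt T+\ell)/\varrho)$. The bounds for $\varphi$ follow.

For a unit vector $e$, the functions $e^\top A_j\pi(y)$ depend only on the block of $j$. They are $O(q\ell)$, with derivatives $O(q)$ and $O(q/\ell)$. By Lemma 5 and $\varrho\ge\ell$, the function $e^\top C$ has gradient $O(q)$ and Hessian $O(q/\ell)$. □

### 7.2 Location of the critical points

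**Lemma 7.** *The constants $\beta_1,\beta_2$ can be chosen so that the following holds for all outcomes of the random data. If a point $x$ and a vector $\lambda$ satisfy*

$$\|\lambda\|\le\ell/q,\qquad\lambda^\top C(x)\ge\|C(x)\|-\delta,\qquad\|\nabla\varphi(x)+JC(x)^\top\lambda\|\le\delta,\tag{14}$$

*then $t_T>3$.*

*Proof:* Write $\mathcal L=\varphi+\lambda^\top C$.

*First step: $\|z\|<2\varrho$.* Otherwise the last term of $\varphi$ has a gradient of norm $\beta_2(\sqrt T+\ell)$. The rest of $\nabla\mathcal L$ has norm $O(\beta_1\sqrt T+\ell)$, with a constant independent of $\beta_2$. This contradicts (14) if $\beta_2$ is large enough in terms of $\beta_1$. In particular, $\vartheta=1$ near $z$.

*Second step: $\|y\|<2$.* Otherwise differentiate $\mathcal L$ along $y/\|y\|$. The square roots contribute at least

$$\frac{\|y\|-1}{\sqrt{1+(\|y\|+1)^2}}\ge\frac1{\sqrt{10}}.$$

The terms containing $\chi$ contribute at least $-10^{-5}$. The term $\lambda^\top C$ contributes at least $-\delta$, by (14) and $J\pi(y)y\in[0,1]\,\pi(y)$. The sum exceeds $\delta$, a contradiction.

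*Third step: for every $j\ge2$, either $|t_j|<2$ or $t_j>2+\ell_j$.* Otherwise $\psi_j'(t_j)=1$. Differentiate $\mathcal L$ along $u_j$. The term $\sum_i\Theta_i\omega_i$ contributes $O(1)$. Since $\|y\|<2$, Lemma 5 shows that $\lambda^\top C$ contributes $\|\lambda\|\,O(q/\ell)=O(1)$. The last term of $\varphi$ contributes at most $\delta$, because $t_j\le\ell+2$. These bounds do not depend on $\beta_1$ or $\beta_2$. The derivative is thus at most $O(1)-\beta_1$, which is less than $-\delta$ for a large absolute $\beta_1$.

*Fourth step: $y$ is close to a key.* All coins are now deterministic, so $\Theta_j=1$ near $z$ for some $j$. The $y$-component of (14) gives

$$\|\theta(y-a_j)+A_j^\top\lambda\|\le2\cdot10^{-5},\qquad\theta:=(1+\|y-a_j\|^2)^{-1/2}\in[1/4,1].\tag{15}$$

Put $y^*=P_ja_j$. Then $\|y-y^*\|\le3$ and

$$(y-a_j)^\top(y-y^*)\ge\|y-y^*\|^2-\|y-P_jy\|.$$

The singular values of $A_j$ are at least $1$, so

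$$\lambda^\top A_j(y-y^*)\ge\|A_jy\|-\delta\ge\|y-P_jy\|-\delta.$$

Taking the inner product of the vector in (15) with $y-y^*$ gives $\|y-y^*\|^2/4\le7\cdot10^{-5}$. Hence $\|y-y^*\|<1/50$, and $\chi(y-\xi_j)=1$ by (12).

*Last step: $j=T$.* If $j<T$, the selection rule shows that coin $j+1$ fails, so $|t_{j+1}|<2$. The derivative of $\mathcal L$ along $u_{j+1}$ is then at most

$$-\frac\eta2\cos1+\delta<-\delta.$$

This contradicts (14). So stage $T$ is selected, and $t_T>2+\ell_T\ge3$. □

### 7.3 Counting the passes

**Lemma 8.** *Let $n'$ be sufficiently large in terms of $q,s,W,\ell$. Suppose that a method makes at most $Tq/4$ passes for the map $(\varphi,C)$. Then its output satisfies $t_T\ge1$ with probability at most $0.3$.*

*Proof:* By conditioning on its random choices, we may assume that the method is deterministic. Let $(\varphi,C)^{(j)}$ be obtained from (13) by replacing $t_i$ with $0$ for all $i>j$. This map involves only

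$$u_2,\dots,u_j,\qquad a_1,\dots,a_j,\qquad A_1,\dots,A_j,\qquad\xi_1,\dots,\xi_{j-1}.$$

Consider a simulated run with a counter $j$, initially $1$. A query at $(y,z)$ is *charged* to the current stage $j$. If $j<T$ and $\|y-\xi_j\|\le1/10$, the query is a *hit* and the counter increases by one. The query is then answered using $(\varphi,C)^{(j)}$, with the updated counter.

*The simulation is usually exact.* Consider a query, or the output, produced while the counter equals $j$. The history so far does not involve the $u_i$ with $i>j$. Conditional on it and on $u_2,\dots,u_j$, each such $u_i$ is a uniform unit vector orthogonal to $u_2,\dots,u_j$. If $\|z\|\le3\varrho$, then $|t_i|\ge1$ has probability at most $9\varrho^2/(n'-T)$. For large $n'$, a union bound shows that with probability at least $0.9$ this never happens for such $z$.

On that event the simulated answers are the true ones. For $\|z\|\le3\varrho$, the functions $\Theta_i$ and $\psi_i(t_i)$ with $i>j$ vanish near the query. So does $\chi(y-\xi_j)$, unless the query is a hit. For $\|z\|>3\varrho$, the cutoff $\vartheta$ removes all random data.

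An output with $\|z\|>3\varrho$ needs separate treatment, because a very long vector can have $t_T\ge1$ by chance. We adopt the convention, as part of the statement of the lemma, that such an output is replaced by $0$. Section 7.4 shows that no successful output is affected. On the event above, the output then has $t_T<1$ unless the counter reaches $T$.

*A given stage is rarely passed quickly.* Call a stage $j<T$ *quick* if, in the simulated run, at most $sq$ queries are charged to earlier stages of its block, and one of the first $q$ queries charged to $j$ is a hit. We claim that this has probability at most $0.08$.

Condition on all random data except $a_j$ and the unitary matrix $U$ of its block. We carry out the simulation as a procedure in the sense of Section 6. A pass takes three products with $A_j$ or $A_j^\top$, one of which is $A_j\pi(y)$. Each earlier key of the block takes at most $c_1q$ products.

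Run the simulation until the counter reaches $j$. Abandon it if the method stops first, or if more than $sq$ queries are charged to earlier stages of the block. This phase does not involve $a_j$, and it uses at most

$$3(sq+1)+c_1sq\le kq\le kb/5000$$

products.

Now reveal $a_j$. Answer the pending hit and the next $q$ queries using $(\varphi,C)^{(j)}$. This does not involve $\xi_j$, and it takes at most $3(q+1)\le b/5000$ products. The queries agree with those of the simulated run up to and including the next hit.

If such a hit occurs at $y$, then $\pi(y)=y$, so $y\in V'\times\mathbb C^k$. By (12), also $\|y-P_ja_j\|\le0.12$. Lemma 4 proves the claim.

*Conclusion.* Suppose that the counter reaches $T$. At most $W/4$ blocks are charged more than $sq$ queries, and these blocks contain at most $T/4$ stages. At most $T/4$ stages are charged more than $q$ queries. So at least $T/2-1\ge0.4T$ stages are quick. By Markov's inequality, this has probability at most $0.2$. Adding the probability $0.1$ from the first part completes the proof. □

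### 7.4 Proof of Theorem 2

Put $\ell:=2d_0^{1/p}q$. In each class we build a problem whose objective is

$$F=\varphi+\mathcal N(C)+\text{const},\qquad\|u\|\le\mathcal N(u)\le(\ell/q)\|u\|,\tag{16}$$

for a norm $\mathcal N$ on $\mathbb R^{d_0}$.

1. Take $\Phi=\sqrt2(\varphi,C)$ and $h(t,u)=(t+\|u\|)/\sqrt2$.
2. Take a 4-wise independent family $\mathcal S$ of sign vectors in $\mathbb R^{d_0}$, closed under negation. Such families of size $O(d_0^2)$ exist [1]. Let $\underline\varphi$ be a deterministic lower bound for $\varphi$. Use $|\mathcal S|$ copies of the criterion $2(\varphi-\underline\varphi)$, together with the criteria $8e^\top C$ for $e\in\mathcal S$. Then $\mathcal N(u)=2|\mathcal S|^{-1}\sum_e|e^\top u|$. The second moment of $e^\top u$ is $\|u\|^2$, and its fourth moment is at most $3\|u\|^4$. By Hölder's inequality, $\|u\|\le\mathcal N(u)\le2\|u\|$.
3. Take the criteria $\varphi\pm\sqrt{d_0}\,C_i$ for $i=1,\dots,d_0$. Then $\mathcal N(u)=\sqrt{d_0}\max_i|u_i|$.

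In every case, a pass for the problem can be simulated by one pass for $(\varphi,C)$. A matrix with $d_0$ rows satisfies $\|\cdot\|_p\le d_0^{1/p}\|\cdot\|_\infty$, and a sign vector has norm $\sqrt{d_0}$. By Lemma 6, the problem therefore belongs to its class, with constants

$$G_0=O(\sqrt T+\ell),\qquad L_0=O(1),\qquad\Delta_0=O(T+(W-1)\ell).$$

We take $L_0\ge1$ to be an absolute constant, so large that linearizing $\varphi$ and $C$ in (16) causes an error of at most $L_0\|v\|^2/2$. Put $\varepsilon_0:=\delta/5$.

*A successful output has $t_T>2$.* Suppose that $L_0\|v(x)\|\le\varepsilon_0$, and let $x^+=x+v(x)$. Lemma 1(1) and the strong convexity of (4) give, for all $v$,

$$F(x^++v)\ge F(x^+)+\frac{L_0}2\|v\|^2-L_0\|v+v(x)\|^2\ge F(x^+)-L_0\|v\|^2-\frac{3\varepsilon_0^2}{L_0}.$$

Linearize $\varphi$ and $C$ at $x^+$. With all functions evaluated at $x^+$, we obtain

$$\min_v\Big\{\nabla\varphi^\top v+\mathcal N(C+JCv)-\mathcal N(C)+\frac{3L_0}2\|v\|^2\Big\}\ge-\frac{3\varepsilon_0^2}{L_0}.$$

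By the minimax theorem, some $\lambda$ in the dual unit ball of $\mathcal N$ satisfies

$$\mathcal N(C)-\lambda^\top C+\frac{\|\nabla\varphi+JC^\top\lambda\|^2}{6L_0}\le\frac{3\varepsilon_0^2}{L_0}.$$

This implies (14) at $x^+$. By Lemma 7 and the first step of its proof, $x^+$ has $t_T>3$ and $\|z\|<2\varrho$. Since $\|x^+-x\|\le1$, the point $x$ has $t_T>2$ and $\|z\|<3\varrho$. In particular, the convention in Lemma 8 does not affect it.

By Lemma 8, a method with success probability at least $1/2$ needs more than $Tq/4$ passes.

*Choice of the parameters.* Rescale variables and values so that $(L_0,\varepsilon_0)$ becomes $(L,\varepsilon)$. The quantities $G_0/\varepsilon_0$ and $L_0\Delta_0/\varepsilon_0^2$ do not change. We need them to be at most $\kappa$ and $K$. For a small absolute constant $\theta>0$, choose

$$s:=\lceil\theta\min\{K,\kappa\}\rceil,\qquad q:=\lceil\theta\gamma\rceil,\qquad W:=\lceil\theta K/\kappa\rceil.$$

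We have $\min\{K,\kappa\}\ge K_0^{1/2}$ and $\gamma\ge\kappa^{1/3}\ge K_0^{1/6}$. If $K_0$ is large in terms of $\theta$, then $s\ge10$, and rounding at most doubles $s$ and $q$.

By (8), $(\gamma\min\{K,\kappa\})^{1/p}\gamma=\kappa$, so $\ell=O(\theta\kappa)$. Furthermore,

$$\theta^2K\le T\le4\theta K,\qquad\sqrt T\le2\sqrt\theta\,\kappa,\qquad(W-1)\ell=O(\theta^2K).$$

Both requirements hold for small $\theta$, and $Tq/4\ge\theta^3K\gamma/4$. □

## 8 The smooth constrained case

Consider now the constrained problem of [9], with smooth objectives $F_i$ and smooth constraints $g_j\le0$. Passes are taken for the map $(F,g)$. By duality, a feasible point is $\varepsilon$-critical in the sense of (4) exactly when there are multipliers $\lambda,\theta\ge0$ with $\sum_i\lambda_i+\sum_j\theta_j=1$ and

$$\Big\|\sum_i\lambda_i\nabla F_i(x)+\sum_j\theta_j\nabla g_j(x)\Big\|^2+2L\sum_j\theta_j|g_j(x)|\le\varepsilon^2.\tag{17}$$

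This is an approximate Fritz John condition.

Under the componentwise bounds and (3), Lemma 1 still holds. The first part of the proof of Theorem 1 then shows that $8K+1$ evaluations of the full Jacobian suffice to reach (17). With passes, the exponent $2$ cannot be attained.

**Theorem 3.** *Fix $G,L,\Delta>0$. Consider the smooth constrained problems, in all dimensions, that have a given feasible starting point, satisfy (3), and whose objectives and constraints satisfy the componentwise bounds. Suppose that a randomized method finds a feasible point satisfying (17) with probability at least $1/2$ on each of them. Then it needs $\Omega(\varepsilon^{-7/3})$ passes as $\varepsilon\to0$.*

*Proof:* Take a Chebyshev goal program with constants $G/2$, $L$ and $\min\{\Delta,G^2/(4L)\}$. Introduce a variable $t$, and minimize $Gt/2$ subject to $f_j(x)-Gt/2\le0$ for all $j$. Start with the smallest feasible $t$. This problem belongs to the class.

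Suppose that a feasible point $(x,t)$ satisfies (17), with $\varepsilon\le G/6$. The $t$-component gives $|1-2\sum_j\theta_j|\le1/3$, so $\sum_j\theta_j\ge1/3$. The normalized multipliers $y_j=\theta_j/\sum_i\theta_i$ then satisfy

$$\Big\|\sum_jy_j\nabla f_j(x)\Big\|^2+2L\Big(\max_jf_j(x)-\sum_jy_jf_j(x)\Big)\le9\varepsilon^2.$$

By weak duality, $x$ is $3\varepsilon$-critical for the Chebyshev program. Apply Theorem 2. □

## 9 Final remarks

### 9.1 The cost model

Algorithm 1 solves the explicit convex subproblem (9) exactly, and stores a matrix of rank at most $\gamma\min\{K,\kappa\}$. We make no claim that its arithmetic cost or its storage is optimal.

Counting passes is appropriate when the criteria share most of their computation. If a single criterion is much cheaper than all of them together, incremental methods such as those in [8] call for a different measure.

### 9.2 Open cases

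For Chebyshev goal programs and smooth constrained problems under componentwise bounds, we have proved only the lower bound. Applying Theorem 1 to them introduces a dependence on the number of functions. Whether randomized methods attain the exponent $7/3$ there is not settled here.

Theorem 3 also depends on the complementarity tolerance of order $\varepsilon^2$ in (17). It does not cover the test in [9] based on $\varepsilon$-active constraints.

## References

[1] Alon N, Babai L, Itai A (1986) A fast and simple randomized parallel algorithm for the maximal independent set problem. Journal of Algorithms 7:567–583

[2] Arjevani Y, Carmon Y, Duchi JC, Foster DJ, Srebro N, Woodworth B (2023) Lower bounds for non-convex stochastic optimization. Mathematical Programming 199:165–214

[3] Braverman M, Hazan E, Simchowitz M, Woodworth B (2020) The gradient complexity of linear regression. Conference on Learning Theory

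[4] Broyden CG (1965) A class of methods for solving nonlinear simultaneous equations. Mathematics of Computation 19:577–593

[5] Broyden CG, Dennis JE, Moré JJ (1973) On the local and superlinear convergence of quasi-Newton methods. Journal of the Institute of Mathematics and its Applications 12:223–245

[6] Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Mathematical Programming 184:71–120

[7] Diaconis P, Evans SN (2001) Linear functionals of eigenvalues of random matrices. Transactions of the American Mathematical Society 353:2615–2633

[8] Drusvyatskiy D, Paquette C (2019) Efficiency of minimizing compositions of convex functions and smooth maps. Mathematical Programming 178:503–558

[9] Fliege J, Svaiter BF (2000) Steepest descent methods for multicriteria optimization. Mathematical Methods of Operations Research 51:479–494

[10] Fliege J, Vaz AIF, Vicente LN (2019) Complexity of gradient descent for multiobjective optimization. Optimization Methods and Software 34:949–959

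[11] Griewank A, Walther A (2008) Evaluating derivatives, 2nd edn. SIAM, Philadelphia

[12] Jiang R, Jin Q, Mokhtari A (2023) Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. Conference on Learning Theory

[13] Karmarkar I, O'Carroll L, Sidford A (2025) Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426

[14] Karmarkar I, O'Carroll L, Sidford A (2026) Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347

[15] Kornowski G, Shamir O (2024) The oracle complexity of simplex-based matrix games. arXiv:2412.06990

[16] McCarthy CA (1967) $c_p$. Israel Journal of Mathematics 5:249–271

[17] Monteiro RDC, Svaiter BF (2010) On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM Journal on Optimization 20:2755–2787

[18] Pan S, Zheng T, Li J (2026) Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235

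[19] Pironneau O, Polak E (1972) On the rate of convergence of certain methods of centers. Mathematical Programming 2:230–257

[20] Romero C (1991) Handbook of critical issues in goal programming. Pergamon Press, Oxford

[21] Schlenkrich S, Griewank A, Walther A (2010) On the local convergence of adjoint Broyden methods. Mathematical Programming 121:221–247

[22] Sener O, Koltun V (2018) Multi-task learning as multi-objective optimization. Advances in Neural Information Processing Systems 31

[23] Tseng P (2000) A modified forward-backward splitting method for maximal monotone mappings. SIAM Journal on Control and Optimization 38:431–446

[24] Wu W, Fang C (2026) Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095

[25] Zhang M, Xu Z, So AMC (2026) A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973
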